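\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\hf}{\tfrac12}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EP}{\mathcal{E}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\INR}{\mathrm{INR}}

\begin{document}

\title{The Secrecy Capacity Region of the $2$-User Gaussian Z-Interference Channel with Shared Key to Within Half a Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the real $2$-user Gaussian Z-interference channel in which the interfering transmitter shares a key of finite rate with its own receiver and must hide its message from the other receiver. Both encoders may randomize, subject to average power constraints. The secrecy capacity region is determined to within half a bit per user, for all nonzero channel gains, all powers and all key rates. The outer bound has four linear inequalities, and half a bit is the smallest constant possible for it. The achievable scheme adds an aligned jamming layer to the key rate splitting scheme of Somalatha U and Mohapatra, and it provides strong secrecy. Its rate region contains theirs, and exceeds it by an unbounded amount in part of the high interference regime. Several quantities are also found exactly, for every key rate. These are the secrecy sum capacity when $\INR\ge\SNR_2$ or $\INR\le\SNR_2/(2+\SNR_2)$, the best rate of user~$2$ when user~$1$ operates at its point-to-point capacity, and the opposite corner point when $\INR<\SNR_2$. Finally, the secrecy constraint leaves the capacity region unchanged if and only if the key rate is at least $\frac12\log(1+\min\{\SNR_2,\INR\})$.
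\end{abstract}

\section{Introduction}
A receiver that suffers interference benefits from decoding it, while a secrecy constraint forbids it to learn the interfering message. A shared key eases this conflict, since a one-time pad \cite{shannon} can be decoded and cancelled without revealing anything. A short key protects only part of the message, and the rest has to be hidden by the channel. The Gaussian Z-interference channel (Z-IC) with a shared key is a basic model in which both mechanisms are needed.

Somalatha U and Mohapatra \cite{source} gave inner and outer bounds for this model. Their main theorem is an achievable region based on key rate splitting. They did not bound its distance from capacity, and their secure generalized degrees of freedom (SGDOF) analysis covers the weak/moderate interference regime only. The present paper enlarges their region and shows that the new region is always within half a bit of capacity.

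\subsection{Related work}
Without secrecy, the capacity region of the Gaussian Z-IC is known under strong interference \cite{sato}, and its sum capacity is known in general \cite{sason}. The whole region is known to within half a bit per real dimension \cite{etw}. The corner point at which the interfered user attains its point-to-point capacity was settled by Polyanskiy and Wu \cite{pw}.

With secrecy but no key, Li, Yates and Trappe \cite{lyt} solved a deterministic model and obtained a one-bit result for the Gaussian model when the direct link is stronger than the interfering link. Bustin \emph{et al.} \cite{bustin} showed that randomization at the interfered user's transmitter enlarges the region. A two-bit result for the sum rate with transmitter cooperation, again for weak/moderate interference, is given in \cite{mml}. Chan and Jafar \cite[Lemma 1]{cj} stated the keyless SGDOF region for all link strengths. In their scheme the interfered receiver decodes the sum of a jamming codeword and the interfering codeword, and then decodes a message placed below that sum. The same layering is used here. These works give no constant-gap result with a key, and none that covers all channel gains.

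The other coding ideas used here also have earlier sources. Placing an encrypted message in the randomization index of a wiretap code is known from \cite{yamamoto,ardestani,kang}. Jamming with structured codes is due to He and Yener \cite{hy}. The rate at which a sum of two codewords can be decoded is that of \cite{ncl,ng}, and Ren \emph{et al.} \cite{ren} combined such decoding with secrecy for an untrusted relay. The proof below uses a common linear hash as in \cite{km}, quantized Gaussian inputs as in \cite{lim}, and the reversal of a source code into a channel code as in \cite{osrb}.

\subsection{Contributions}
Below, $\SNR_i$ is the signal-to-noise ratio of user~$i$, and $\INR$ is the interference-to-noise ratio at receiver~$1$.
\begin{enumerate}
\item A region is shown to be achievable with strong secrecy (Theorem~\ref{thm:inner}). It contains the key rate splitting region of \cite[Corollary 1]{source}. The improvement is unbounded when $\SNR_1=\SNR_2=\SNR\to\infty$, $\INR=\SNR^\alpha$ with $1<\alpha<2$, and the key rate is fixed (Section~\ref{sec:gdof}).
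\item The sum rate bound of \cite{source} is extended to all gains (Theorem~\ref{thm:outer}). A further bound is derived for $\INR<\SNR_2$ (Theorem~\ref{thm:epi}).
\item The main result determines the secrecy capacity region to within half a bit per user for all parameters (Theorem~\ref{thm:gap}). The complete SGDOF region follows.
\item The sum capacity is found for every key rate when $\INR\ge\SNR_2$ or $\INR\le\SNR_2/(2+\SNR_2)$ (Theorem~\ref{thm:sum}). One corner point is found for all parameters, and the other for $\INR<\SNR_2$ (Theorem~\ref{thm:corner}).
\item The smallest key rate at which secrecy costs nothing is found for all parameters (Theorem~\ref{thm:free}).
\end{enumerate}
The exact region for general parameters is not determined here. By Theorem~\ref{thm:free}, that problem contains the capacity problem of the Z-IC without secrecy.

\section{System Model}
The channel is that of \cite{source}. Receiver~$1$ observes $h_{11}X_1+h_{21}X_2$ and receiver~$2$ observes $h_{22}X_2$, each in real Gaussian noise of unit variance. The gains are nonzero and known to all nodes, and the powers are $P_1,P_2>0$. Put $\SNR_i=h_{ii}^2P_i$ and $\INR=h_{21}^2P_2$. After scaling, the channel is
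\begin{equation}
Y_1=X_1+X_2+Z_1,\qquad Y_2=X_2+Z_2,
\end{equation}
with independent noises $Z_1\sim\mathcal N(0,1)$ and $Z_2\sim\mathcal N(0,N)$. The constraints are $\Ex\|X_1^n\|^2\le nS$ and $\Ex\|X_2^n\|^2\le nP$, where
\[
S=\SNR_1,\qquad P=\INR,\qquad N=\INR/\SNR_2 .
\]
The interference is \emph{weak/moderate} if $N<1$ and \emph{high} if $N\ge1$.

The messages $W_1,W_2$ and the key $K$ are independent and uniform, with rates $R_1,R_2,R_K$. Only transmitter~$2$ and receiver~$2$ know $K$. Each transmitter has independent private randomness. The secrecy capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing error probability and $I(W_2;Y_1^n)=o(n)$. The outer bounds hold under this weak criterion. The codes constructed below satisfy the strong criterion $I(W_2;Y_1^n)\to0$. A pair with a negative entry is called achievable if its positive part is.

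Logarithms are to base $2$, and $C(x)=\hf\log(1+x)$. Define
\begin{equation}
B=1+S,\quad D=\frac{PB}{P+B},\quad \delta=\frac DN,\quad
\kappa=\min\{R_K,C(P/B)\},\quad \Delta=[C(P/N)-C(P)]^+ .
\end{equation}
Since $(1+P/B)(1+\delta)=1+P/B+P/N$,
\begin{equation}\label{eq:split}
C(P/N)\le C(P/B)+C(\delta).
\end{equation}
The symbol $G_\zeta$ denotes an $\mathcal N(0,\zeta I_n)$ vector, and $a_n\lesssim b_n$ means $a_n\le b_n+o(n)$. Two laws are \emph{exponentially close} if their total variation distance decays exponentially in $n$.

Two known tools are recorded, with short proofs. The first is a form of the entropy continuity bound of \cite{pw}.

\begin{lemma}\label{lem:cont}
Let $V,V'\in\mathbb R^n$ have finite second moments and satisfy $\Ex\|V-V'\|^2\le nw^2$. If the law of $V$ is a convolution with $\mathcal N(0,\zeta I_n)$, then
\[
h(V')-h(V)\le n\Big(\frac{w}{\sqrt\zeta}+\frac{w^2}{2\zeta}\Big)\log e .
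\]
\end{lemma}
\begin{proof}
Let $e^{-f}$ be the density of $V$. Then $f(x)-\|x\|^2/(2\zeta)$ is concave, and $\Ex\|\nabla f(V)\|^2\le n/\zeta$ because convolution reduces Fisher information. In nats,
\[
h(V')\le\Ex f(V')\le h(V)+\Ex\langle\nabla f(V),V'-V\rangle+\Ex\|V'-V\|^2/(2\zeta).
\]
Apply the Cauchy--Schwarz inequality to the middle term.
\end{proof}

The second consists of linear Slepian--Wolf coding and privacy amplification \cite{bbcm}.

\begin{lemma}\label{lem:hash}
Let $(X_i,T_i)$ be i.i.d., with $X_i$ in a finite field $\mathbb F$ and $T_i$ in a Euclidean space. Let $\Hm$ be an independent uniform $k\times n$ matrix over $\mathbb F$, with $\frac kn\log|\mathbb F|\to\nu$.
\begin{enumerate}
\item[(i)] If $\nu>H(X|T)$, then $X^n$ can be recovered from $(\Hm,\Hm X^n,T^n)$ with vanishing error probability.
\item[(ii)] If $\nu<H(X|T)$, then the law of $(\Hm,\Hm X^n,T^n)$ is exponentially close to the law obtained by replacing $\Hm X^n$ with an independent uniform vector.
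\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\nu'$ strictly between $\nu$ and $H(X|T)$, and let $\mathcal L=\{x^n:\Pr(x^n|T^n)\ge2^{-n\nu'}\}$. Two distinct sequences have the same hash with probability $|\mathbb F|^{-k}$. In case (i), $\mathcal L$ has at most $2^{n\nu'}$ members and contains $X^n$ with probability tending to one, so a union bound applies. In case (ii), $\Pr(X^n\in\mathcal L)$ is exponentially small by the Chernoff bound. By a variance computation and the Cauchy--Schwarz inequality, the sequences outside $\mathcal L$ contribute at most $(|\mathbb F|^k2^{-n\nu'})^{1/2}$ to the distance.
\end{proof}

\section{Achievable Schemes}
Gaussian artificial noise hides the message of user~$2$, but receiver~$1$ cannot remove it. User~$1$ therefore loses all signal levels below this noise. In the scheme of this section, a jamming layer and a layer of user~$2$ lie in cosets of one linear code. Receiver~$1$ removes their sum and can then use the lower levels.

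\subsection{Aligned Jamming with a Shared Key}
The inputs are
\[
X_1=X_u+X_j+X_l+X_a,\qquad X_2=X_c+X_p+X_q,
\]
where each layer is named after its power. User~$1$ sends its message in the upper and lower layers $X_u$ and $X_l$. The layer $X_j$ is the aligned jamming signal, and $X_a$ is Gaussian artificial noise. User~$2$ has a common layer $X_c$, an aligned layer $X_p$ and a wiretap layer $X_q$.

\begin{theorem}\label{thm:inner}
Let nonnegative powers satisfy $u+j+l+a\le S$ and $c+p+q\le P$, with either $p,j>0$ or $p=j=0$. Put $t=1+a+q$, $m=t+l$, $v=m+p+j$ and
\begin{align*}
r_p&=\min\Big\{C\Big(\frac p{N+q}\Big),\Big[\hf\log\Big(\frac p{p+j}+\frac pm\Big)\Big]^+\Big\},& s_p&=[r_p-C(p/j)]^+,\\
r_q&=C(q/N),& s_q&=\Big[r_q-C\Big(\frac q{1+a}\Big)\Big]^+,
\end{align*}
with $r_p=s_p=0$ if $p=j=0$. Every nonnegative pair satisfying
\begin{align}
R_1&\le C(u/v)+C(l/t),\nonumber\\
R_2&\le C\big(c/\max\{v,N+p+q\}\big)+r_p+r_q,\nonumber\\
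R_1+R_2&\le C\big((u+c)/v\big)+C(l/t)+r_p+r_q,\nonumber\\
R_2&\le R_K+s_p+s_q\label{eq:inner}
\end{align}
is achievable with strong secrecy.
\end{theorem}

\begin{proof}
Give the layers $X_u,X_l,X_c$ the rates $r_u=[R_1-C(l/t)]^+$, $r_l=C(l/t)$ and $r_c=[R_2-r_p-r_q]^+$. By \eqref{eq:inner},
\begin{equation}\label{eq:mac}
r_u\le C(u/v),\qquad r_c\le C\big(c/\max\{v,N+p+q\}\big),\qquad r_u+r_c\le C((u+c)/v).
\end{equation}
It suffices to achieve $r_u+r_l$ for user~$1$ and $\min\{r_c+r_p+r_q,\;R_K+s_p+s_q\}$ for user~$2$. Since $\mathcal C$ is closed, every positive rate may be lowered slightly, and both power budgets may be assumed to hold strictly. An index of rate zero is omitted.

\textbf{\emph{Input distributions:}}
Let $X_a\sim\mathcal N(0,a)$. For each other layer, take an independent centered Gaussian variable of the stated power, clip it to $[-1/\epsilon,1/\epsilon]$, and round it towards zero to $\epsilon\mathbb Z$. The result has finite support, zero mean and no larger power. It converges to the Gaussian variable in mean square as $\epsilon\to0$. By Lemma~\ref{lem:cont}, the differential entropy of any sum of layers and channel noise converges to its Gaussian value.

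Put $\Sigma=X_p+X_j$ and $T=X_q+X_a+Z_1$, so that
\begin{equation}\label{eq:y1}
Y_1=X_u+X_c+X_l+\Sigma+T .
\end{equation}
Suppose $p,j>0$. The quantizer cells have length $\epsilon$, except for the central cell and the two tails, whose contributions vanish. Hence $H(X_p)+\log\epsilon\ge\hf\log(2\pi ep)-o(1)$, and likewise for $X_j$. Adding a uniform dither gives $H(\Sigma)+\log\epsilon\le\hf\log(2\pi e(p+j+\epsilon^2/12))$. Therefore, as $\epsilon\to0$,
\begin{align*}
I(X_p;\Sigma)&=H(\Sigma)-H(X_j)\le C(p/j)+o(1),\\
H(X_p)-H(\Sigma\,|\,\Sigma+X_l+T)&\ge C\Big(\frac{p+j}m\Big)-\hf\log\frac{p+j}p-o(1)
=\hf\log\Big(\frac p{p+j}+\frac pm\Big)-o(1).
\end{align*}
So for small $\epsilon$ there are numbers
\begin{equation}\label{eq:nu}
\nu_p>\max\{H(\Sigma|\Sigma+X_l+T),\,H(X_p|X_p+X_q+Z_2)\},\qquad \nu_q>H(X_q|X_q+Z_2)
\end{equation}
for which the lowered rates satisfy
\begin{equation}\label{eq:hashrates}
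\nu_p+r_p<H(X_p),\quad \nu_p+s_p<H(X_p|\Sigma),\quad \nu_q+r_q<H(X_q),\quad \nu_q+s_q<H(X_q|T).
\end{equation}
Each inequality in \eqref{eq:hashrates} is asserted, and needed, only when its rate $r$ or $s$ is positive.

\textbf{\emph{Codebook generation:}}
The layers $X_u,X_l,X_c$ use independent i.i.d.\ random codebooks. Choose a prime field $\mathbb F$ so large that reduction into $\mathbb F$ is injective on each of the supports of $X_p/\epsilon$, $X_j/\epsilon$, $\Sigma/\epsilon$ and $X_q/\epsilon$. Matrices act on these layers through this reduction.

Draw independent uniform matrices $\Hm_0,\Hm_1,\Hm_2$ of rates $\nu_p$, $s_p$ and $r_p-s_p$. Under the \emph{ideal law}, $X_p^n$ and $X_j^n$ are independent and i.i.d., and
\[
F=\Hm_0X_p^n,\qquad F'=\Hm_0X_j^n,\qquad W_p=\Hm_1X_p^n,\qquad O_p=\Hm_2X_p^n .
\]
The codebook of the aligned layers is $\Gamma_p=(\Hm_0,\Hm_1,\Hm_2,F,F')$, drawn from this law. Define $\Gamma_q,W_q,O_q$ from $X_q^n$ in the same way, with new matrices of rates $\nu_q,s_q,r_q-s_q$ and without $F'$. The collection $\Gamma$ of all codebooks is public.

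\textbf{\emph{Encoding:}}
Let $O_c$ be the index of the common codeword, and let $O=(O_c,O_p,O_q)$, viewed as a vector over $\mathbb F$. Transmitter~$2$ splits $W_2$ into $(W_p,W_q,W_o)$, where $W_o$ has rate $\min\{R_K,\;r_c+r_p+r_q-s_p-s_q\}$. It encrypts $W_o$ with a one-time pad, writes the result into $O$, and fills the rest of $O$ with private uniform symbols. The pad is $K$ reduced modulo the size of the alphabet of $W_o$. It is exponentially close to uniform, so it may be taken to be uniform in the analysis. Then $O$ is uniform and independent of $W_2$.

Transmitter~$2$ draws $X_p^n$ from its ideal conditional law given $(\Gamma_p,W_p,O_p)$, using an arbitrary sequence if that law is undefined. It draws $X_q^n$ likewise. Transmitter~$1$ draws $X_j^n$ from its ideal conditional law given $(\Hm_0,F')$, and draws $X_a^n$ i.i.d. By \eqref{eq:hashrates} and Lemma~\ref{lem:hash}(ii) without side information, the actual joint law of the codebooks, indices and layers is exponentially close to the ideal one.

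A transmitter whose block would violate its power constraint sends zero instead. This has exponentially small probability, so it does not affect the estimates below.

\textbf{\emph{Decoding and error probability analysis:}}
It is enough to work under the ideal law, where the layers are independent and i.i.d., and to assume at each stage that the earlier stages succeeded.

Receiver~$1$ first decodes $(X_u^n,X_c^n)$ jointly, treating the other layers as noise. This succeeds by \eqref{eq:mac} and the random coding theorem for the multiple access channel \cite{egk}. The receiver knows $\Hm_0\Sigma^n=F+F'$, so it recovers $\Sigma^n$ by \eqref{eq:nu} and Lemma~\ref{lem:hash}(i). It then decodes $X_l^n$ in the noise $T^n$.

Receiver~$2$ decodes $X_c^n$ by \eqref{eq:mac}. It recovers $X_p^n$ and then $X_q^n$ by \eqref{eq:nu} and Lemma~\ref{lem:hash}(i). This yields $W_p,W_q$ and $O$, and the key yields $W_o$.

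\textbf{\emph{Secrecy analysis:}}
Apply Lemma~\ref{lem:hash}(ii) to the stacked matrix $(\Hm_0,\Hm_1)$ with side information $\Sigma^n$. Up to an exponentially small distance, $(F,W_p)$ is uniform and independent of $(\Hm_0,\Hm_1,\Hm_2,\Sigma^n)$. Since $F'=\Hm_0\Sigma^n-F$, the index $W_p$ is independent of $(\Gamma_p,\Sigma^n)$ in the same sense. Similarly, $W_q$ is independent of $(\Gamma_q,T^n)$ in this sense.

Because $O$ is uniform and independent of $W_2$, the following four groups are mutually independent: $(W_p,\Gamma_p,\Sigma^n)$; $(W_q,\Gamma_q,T^n)$; the layers $X_u^n,X_l^n,X_c^n$ with their codebooks; and $W_o$. By \eqref{eq:y1}, the law of $(W_2,\Gamma,Y_1^n)$ is thus within an exponentially small distance $\xi_n$ of a law under which $W_2$ is uniform and independent of $(\Gamma,Y_1^n)$. Continuity of entropy on the alphabet of $W_2$, as in \cite[Lemma 1]{cn}, gives
\[
I(W_2;Y_1^n|\Gamma)=O\big(\xi_n(n+\log(1/\xi_n))\big)\to0 .
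\]
The sum of the error probability and the leakage vanishes on average over $\Gamma$. It therefore vanishes for some sequence of realizations.
\end{proof}

\textit{Remarks:}
\begin{enumerate}
\item Take $p=j=l=0$, and let $u,a,c,q$ be the received powers corresponding to $P_{1M},P_{1A},P_{2C},P_{2P}$ in \cite[Corollary 1]{source}. The inequalities of that corollary then imply \eqref{eq:inner} for every key split $\eta$. The last inequality follows by adding the terms that contain $\eta R_K$ and $(1-\eta)R_K$. Thus the convex hull of the regions \eqref{eq:inner} contains the key rate splitting region.
\item For the layers $X_u$ and $X_q$, the coding argument needs only finite alphabets. It therefore applies also when their letters are blocks of channel inputs. This is used in Theorem~\ref{thm:free}.
\end{enumerate}

\subsection{Three Operating Points}
\begin{corollary}\label{cor:points}
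The following pairs are achievable.
\begin{enumerate}
\item[(a)] $R_1=C(S)$ and $R_2=\min\{\kappa,C(P/N)\}$.
\item[(b)] For $N\le B$, $0\le q\le P$ and $1\le b\le B$,
\[
R_1=\hf\log\frac{B+q}{b+q},\qquad R_2=C(q/N)+\min\{C(P/B)-C(q/B),\;R_K-C(q/b)\}.
\]
Here $R_2\ge\kappa+C(q/N)-C(q/b)$.
\item[(c)] For $m\ge1$, $j>0$, $m+j\le B$ and $\frac P{P+j}+\frac Pm\ge1+\frac PN$,
\[
R_1=\hf\log\frac{(B+P)m}{m+P+j},\qquad R_2=\kappa+C(P/N)-C(P/j).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:inner}, with all unlisted powers equal to zero. For (a), take $l=S$ and $c=P$. For (b), take the given $q$ with $a=b-1$, $u=B-b$ and $c=P-q$; the last claim holds because $b\le B$. For (c), take the given $j$ with $p=P$, $l=m-1$ and $u=B-m-j$. Then $r_p=C(P/N)$, and $\kappa\le C(P/j)$ because $j\le B$.
\end{proof}

\section{Outer Bounds}
In the converse arguments, all channel variables are vectors of length $n$, and the superscript is dropped. A point of $\mathcal C$ is represented by a sequence of codes whose rates converge to it. Fano's inequality gives
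\begin{equation}\label{eq:fano}
nR_1\lesssim I(W_1;Y_1)\le I(X_1;Y_1),\qquad nR_2\lesssim I(X_2;Y_2),\qquad nR_2\lesssim nR_K+I(W_2;Y_2).
\end{equation}
Write $\EP(V|W)=2^{2h(V|W)/n}/(2\pi e)$. The conditional entropy power inequality (EPI) states that $\EP(V+V'|W)\ge\EP(V|W)+\EP(V'|W)$ when $V$ and $V'$ are independent given $W$ \cite{egk}.

\begin{theorem}\label{thm:outer}
The region $\mathcal C$ is contained in the set $\mathcal O$ of nonnegative pairs satisfying
\begin{equation}\label{eq:outer}
R_1\le C(S),\qquad R_2\le C(P/N),\qquad R_2\le\kappa+C(\delta),\qquad R_1+R_2\le C(S)+\Delta+\kappa .
\end{equation}
\end{theorem}
\begin{proof}
The first two inequalities are the point-to-point bounds. By \eqref{eq:fano} and secrecy,
\[
n(R_2-R_K)\lesssim I(W_2;Y_2|Y_1)\le h\Big(Y_2-\frac P{P+B}Y_1\Big)-h(Z_2)\le nC(\delta),
\]
since the vector in the first entropy has average variance at most $D+N$. Together with \eqref{eq:split}, this proves the third inequality.

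For the sum rate, let $Y_0=X_2+Z_1$ and $g(\lambda)=I(X_2;\sqrt\lambda X_2+Z_1)$. For $U=W_2$ and for $U=X_2$,
\begin{equation}\label{eq:wt}
I(U;Y_2)-I(U;Y_0)\le\Lambda\triangleq[g(1/N)-g(1)]^+\le n\Delta .
\end{equation}
This is the Gaussian wiretap bound of \cite{lh}. If $N\ge1$, it holds because $Y_2$ is a degraded version of $Y_0$. If $N<1$, the first step holds because $I(X_2;Y_0|U)\le I(X_2;Y_2|U)$. The second then follows from $\EP(Y_0)\ge\EP(Y_2)+1-N$ and $\EP(Y_2)\le P+N$.

Since $U$ is independent of $X_1$, we have $I(U;Y_0)=I(U;Y_1|X_1)$. So \eqref{eq:fano} and \eqref{eq:wt} give
\begin{align*}
n(R_1+R_2)&\lesssim I(X_1,X_2;Y_1)+\Lambda\le nC(S+P)+\Lambda,\\
n(R_1+R_2)&\lesssim I(X_1,W_2;Y_1)+nR_K+\Lambda\stackrel{(a)}{\lesssim}nC(S)+nR_K+\Lambda,
\end{align*}
where (a) uses $I(W_2;Y_1)=o(n)$ and $I(X_1;Y_1|W_2)\le I(X_1;Y_1|X_2)\le nC(S)$. As $C(S+P)=C(S)+C(P/B)$,
\begin{equation}\label{eq:sumL}
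n(R_1+R_2)\lesssim nC(S)+n\kappa+\Lambda .
\end{equation}
The last inequality of \eqref{eq:outer} follows.
\end{proof}

\textit{Remark:} The bound $R_2\le R_K+C(\delta)$ is \cite[Theorem 4]{source}. The bound $R_1+R_2\le C(S)+\Delta+R_K$ is proved in \cite[Theorem 3]{source} for the symmetric channel with $N<1$. The bound $R_1+R_2\le C(S+P)+\Delta$ holds without secrecy \cite{sato,sason}.

The next bound accounts for the rate that user~$1$ loses by jamming.

\begin{theorem}\label{thm:epi}
Let $N<1$, and define
\[
\psi(q)=C(q/N)-C(q)-[C(q)-R_K]^+,\qquad q^*=\min\big\{P,\max\{2^{2R_K}-1,\,1-2N\}\big\}.
\]
Every pair in $\mathcal C$ satisfies $R_1+R_2\le C(S+P)+\psi(q^*)$.
\end{theorem}
\begin{proof}
Put
\[
x=\EP(Y_2),\qquad y=\EP(X_1+Z_1|W_1),\qquad z=\EP(Y_1|W_1).
\]
Then $x\le P+N$, $1\le y\le B$ and $z\ge y$. Given the inputs, $Y_1$ has the same law as
\begin{equation}\label{eq:tilde}
\tilde Y_1=Y_2+X_1+\sqrt{1-N}\,Z_1 .
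\end{equation}
So, as an observation of $X_2$, it is a degraded version of $Y_2$. Hence
\[
I(W_2;Y_2)-I(W_2;Y_1)\le I(X_2;Y_2)-I(X_2;Y_1)\stackrel{(a)}{\lesssim}I(X_2;Y_2)-I(X_2;Y_1|W_1),
\]
where (a) uses $H(W_1|Y_1)=o(n)$. Since $I(X_2;Y_1|W_1)=\frac n2\log(z/y)$, \eqref{eq:fano} gives, up to $o(1)$ terms,
\begin{equation}\label{eq:xyz}
R_1\le\hf\log\frac{B+P}z,\qquad R_2\le\hf\log\frac xN-\Big[\hf\log\frac zy-R_K\Big]^+ .
\end{equation}

Reducing the noise increases mutual information, so
\[
I(X_1;X_1+\sqrt{1-N}Z_1|W_1)\ge I(X_1;X_1+Z_1|W_1).
\]
Equivalently, $\EP(X_1+\sqrt{1-N}Z_1|W_1)\ge(1-N)y$. The EPI applied to \eqref{eq:tilde} now gives
\[
z\ge x+(1-N)y .
\]
Let $q=[x/y-N]^+$, which lies in $[0,P]$. Then $x/y\le N+q$ and $z/y\ge1+q$. Adding the two bounds in \eqref{eq:xyz} yields $R_1+R_2\le C(S+P)+\psi(q)+o(1)$.

The function $\psi$ increases for $q\le2^{2R_K}-1$. Beyond that point its derivative has the sign of $1-2N-q$. Its maximum on $[0,P]$ is therefore at $q^*$.
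\end{proof}

\section{Secrecy Capacity Results}
\subsection{The Region to Within Half a Bit}
\begin{theorem}\label{thm:gap}
Let $S,P,N>0$ and $R_K\ge0$. If $(R_1,R_2)\in\mathcal O$, then
\[
\big([R_1-\hf]^+,\,[R_2-\hf]^+\big)\in\mathcal C .
\]
This statement fails if $\hf$ is replaced by any smaller constant.
\end{theorem}

The high interference case rests on the following choice of powers.

\begin{lemma}\label{lem:param}
Let $N\ge1$, $\sigma\ge1$ and $\mu>0$ satisfy
\begin{equation}\label{eq:cond}
\frac\sigma\delta+\mu\le1,\qquad \frac\sigma{1+\delta}+\mu(1+\delta)\le1 .
\end{equation}
Then $\big(\hf\log(\mu B),\ \kappa+\hf\log\sigma\big)$ is achievable.
\end{lemma}
\begin{proof}
Put $\phi=\sigma N/(N+P)$ and $\theta=\mu D/P$. The first condition gives $\phi+\theta\le D/P=B/(P+B)<1$. Define $j,m>0$ by
\[
\frac j{P+j}=\phi,\qquad \frac m{m+P+j}=\theta .
\]
Then
\[
m+P+j=\frac P{(1-\phi)(1-\theta)}\le\frac P{1-\phi-\theta}\le P+B,
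\]
so $m+j\le B$. Since $D\le P$, the second condition gives $\phi+\theta(1+P/N)\le1$. Hence
\[
\frac P{P+j}+\frac Pm=\frac{1-\phi}\theta\ge1+\frac PN .
\]
Also $(B+P)\theta=\mu B$ and $C(P/N)-C(P/j)=\hf\log\sigma$. If $m\ge1$, Corollary~\ref{cor:points}(c) gives the claim.

Suppose $m<1$. From $\sigma\ge1$ we get $j\ge N$, so $1\le N\le j\le B$. Corollary~\ref{cor:points}(b) with $q=P$ and $b=j$ gives at least the required $R_2$. It gives $R_1=\hf\log\frac{B+P}{P+j}$, which exceeds $\hf\log((B+P)\theta)$ because $m<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Case 1: $\delta\le1$.} Every point of $\mathcal O$ has $R_2\le\min\{\kappa+\hf,C(P/N)\}$, so Corollary~\ref{cor:points}(a) suffices.

In the remaining cases $\delta>1$, so $N<D<\min\{P,B\}$. By \eqref{eq:split}, $\Delta\le C(\delta)$. Every point of $\mathcal O$ is therefore dominated by a convex combination of
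\[
\mathbf v_1=\big(C(S),\ \kappa+\Delta\big),\qquad \mathbf v_2=\big(C(S)+\Delta-C(\delta),\ \kappa+C(\delta)\big).
\]
By time-sharing and the convexity of $[\cdot]^+$, it suffices to achieve $\mathbf v_i-(\hf,\hf)$ for $i=1,2$.

\emph{Case 2: $\delta>1$ and $N<1$.} For $\mathbf v_1$, use Corollary~\ref{cor:points}(b) with $b=1$ and $q=\min\{P,1\}$. Then $R_1\ge C(S)-\hf$. If $q=P$, then $R_2\ge\kappa+\Delta$. Otherwise
\[
R_2\ge\kappa+\hf\log\frac{1+N}{2N}\ge\kappa+\Delta-\hf,
\]
because $\Delta\le\hf\log(1/N)$.

For $\mathbf v_2$, define $b_0$ by $\frac{b_0}{P+b_0}=\frac{N+D}{2(N+P)}$. This ratio is at most $\hf$ and at most $D/P=B/(P+B)$, so $b_0\le\min\{P,B\}$. Use Corollary~\ref{cor:points}(b) with $q=P$ and $b=\max\{1,b_0\}$. Then
\[
R_2\ge\kappa+C(P/N)-C(P/b_0)=\kappa+C(\delta)-\hf .
\]
Since $b+P\le2(1+P)$, inequality \eqref{eq:split} gives
\[
R_1\ge C(S)+C(P/B)-C(P)-\hf\ge C(S)+\Delta-C(\delta)-\hf .
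\]

\emph{Case 3: $\delta\ge5/3$ and $N\ge1$.} Here $\Delta=0$ and $N<B$, so Corollary~\ref{cor:points}(a) achieves $\mathbf v_1$. Take $\sigma=(1+\delta)/2$ and $\mu=1/(2(1+\delta))$ in Lemma~\ref{lem:param}. The second condition in \eqref{eq:cond} holds with equality. The first reads $\frac1\delta+\frac1{1+\delta}\le1$, which holds because $\frac35+\frac38<1$. The resulting pair is $\mathbf v_2-(\hf,\hf)$.

\emph{Case 4: $1<\delta<5/3$ and $N\ge1$.} The point $\mathbf v_1$ is achieved as in Case 3. Let $\tau=\delta-1$. During a fraction $\tau$ of the block, replace $(B,P)$ by $(2B/\delta,2P/\delta)$. During the rest, replace it by $(B/\delta,P/\delta)$. The average powers are unchanged, and the power of user~$1$ is positive in both phases because $B/\delta>N\ge1$. Use the key at rate $R_K$ in both phases. The value of $\kappa$ is then unchanged, while $\delta$ becomes $2$ and $1$, respectively.

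In the first phase, apply Lemma~\ref{lem:param} with $\sigma=5/3$ and $\mu=1/8$. The left sides of \eqref{eq:cond} are $23/24$ and $67/72$. In the second phase, Corollary~\ref{cor:points}(a) gives $(\hf\log(B/\delta),\kappa)$. The average rates are
\[
R_1=\hf\log\frac B{4^\tau\delta},\qquad R_2=\kappa+\frac\tau2\log\frac53 .
\]
Now $4^\tau<4^{2/3}<3<2(1+\delta)/\delta$, and $(5/3)^\tau\ge e^{\tau/2}\ge1+\tau/2=(1+\delta)/2$. So this pair dominates $\mathbf v_2-(\hf,\hf)$.

\emph{Optimality of the constant.} Take $R_K=0$, $P=1/N$ and $S=P^2$, and let $N\to0$. The point $(C(S),\Delta)$ lies in $\mathcal O$, and its coordinates sum to $C(S)+\hf\log\frac1N+o(1)$. Theorem~\ref{thm:epi}, with $q^*=1-2N$, bounds every achievable sum rate by
\[
C(S+P)+\hf\log\frac1{4N(1-N)}=C(S)+\hf\log\frac1N-1+o(1).
\]
The total loss is therefore at least $1-o(1)$ bit.
\end{proof}

\subsection{Sum Capacity}
Let $C_{\rm sum}$ be the largest value of $R_1+R_2$ on $\mathcal C$.

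\begin{theorem}\label{thm:sum}
The following hold for every $\SNR_1>0$ and $R_K\ge0$.
\begin{enumerate}
\item[(i)] If $\INR\ge\SNR_2$, then
\[
C_{\rm sum}=C(\SNR_1)+\min\Big\{R_K,\ C(\SNR_2),\ C\Big(\frac{\INR}{1+\SNR_1}\Big)\Big\}.
\]
\item[(ii)] If $\INR<\SNR_2$, then $C(S+q^*)+\psi(q^*)\le C_{\rm sum}\le C(S+P)+\psi(q^*)$. The two sides differ by at most $C(\INR/(1+\SNR_1))$.
\item[(iii)] If $\INR\le\SNR_2/(2+\SNR_2)$, then
\[
C_{\rm sum}=C\Big(\frac{\SNR_1}{1+\INR}\Big)+C(\SNR_2)-[C(\INR)-R_K]^+ .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In (i), $\Delta=0$, and Corollary~\ref{cor:points}(a) meets Theorem~\ref{thm:outer}. In (ii), the upper bound is Theorem~\ref{thm:epi}. For the lower bound, Corollary~\ref{cor:points}(b) with $b=1$ and $q=q^*$ gives
\[
R_1=C(S+q^*)-C(q^*),\qquad R_2\ge C(q^*/N)-[C(q^*)-R_K]^+ .
\]
The condition in (iii) is $P\le1-2N$. It implies $N<1$ and $q^*=P$, so the bounds in (ii) coincide.
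\end{proof}

\subsection{Corner Points}
The next two theorems use the method of \cite{pw}, together with two published facts.

First, Talagrand's inequality \cite{talagrand} states that $V$ can be coupled with $G_\zeta$ so that $\Ex\|V-G_\zeta\|^2$ is at most $2\zeta$ times the relative entropy, in nats, of $V$ with respect to $G_\zeta$. In particular,
\begin{equation}\label{eq:tal}
\Ex\|V\|^2\le n\zeta\ \text{ and }\ \EP(V)\to\zeta\quad\Longrightarrow\quad \Ex\|V-G_\zeta\|^2=o(n)\ \text{ for some coupling}.
\end{equation}
Second, for any $X$ with finite second moment, $I(X;\sqrt\lambda X+G_1)$ is concave and nondecreasing in $\lambda$ \cite{gsv}.

\begin{theorem}\label{thm:corner}
\begin{enumerate}
\item[(i)] For all parameters, the largest $R_2$ with $(C(S),R_2)\in\mathcal C$ is $\min\{R_K,C(P/B),C(P/N)\}$.
\item[(ii)] Let $N<1$. The region $\mathcal C$ contains a pair with $R_2=C(P/N)$ if and only if $R_K\ge C(P/B)$. In that case, the largest $R_1$ in such a pair is
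\[
\hf\log\frac{B+P}{b+P},\qquad\text{where}\quad b=\max\Big\{1,\frac P{2^{2R_K}-1}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Achievability is Corollary~\ref{cor:points}(a). For $N\ge1$, the converse is Theorem~\ref{thm:outer}.

Let $N<1$ and $R_1=C(S)$. Then $nC(S)\lesssim I(X_1;X_1+Z_1)$, so $\EP(X_1+Z_1)\to B$. Couple $X_1+Z_1$ with $G_B$ as in \eqref{eq:tal}, independently of $X_2$. Lemma~\ref{lem:cont} gives $h(Y_1)\lesssim h(X_2+G_B)$. Hence
\[
nC(S)\lesssim h(Y_1)-h(X_2+Z_1)\lesssim nC(S)+g(1/B)-g(1).
\]
So $g(1)-g(1/B)=o(n)$. By concavity,
\[
\Lambda=g(1/N)-g(1)\le\frac{1/N-1}{1-1/B}\big(g(1)-g(1/B)\big)=o(n).
\]
Now \eqref{eq:sumL} gives $R_2\le\kappa$.

(ii) If $R_K\ge C(P/B)$, then $b\le B$, and Corollary~\ref{cor:points}(b) with $q=P$ achieves the pair.

Conversely, let $R_2=C(P/N)$. By \eqref{eq:xyz}, $x\to P+N$ and $z/y\le2^{2R_K}+o(1)$. Couple $Y_2$ with $G_{P+N}$ as in \eqref{eq:tal}, independently of $(W_1,X_1,Z_1)$. For each value of $W_1$, apply Lemma~\ref{lem:cont} to
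\[
V=\tilde Y_1,\qquad V'=G_{P+N}+X_1+\sqrt{1-N}\,Z_1 .
\]
Given $W_1$, the vector $V'$ has the law of $X_1+Z_1+G_P$ with independent terms. The lemma and the EPI therefore give $z\ge y+P-o(1)$. It follows that $P/y\le2^{2R_K}-1+o(1)$. Since $1\le y\le B$, this forces $R_K\ge C(P/B)$ and $y\ge b-o(1)$. The first bound in \eqref{eq:xyz} completes the proof.
\end{proof}

\subsection{The Key Rate at Which Secrecy Costs Nothing}
Let $\mathcal C_0$ be the capacity region of the Z-IC with no key and no secrecy constraint.

\begin{theorem}\label{thm:free}
For all parameters, $\mathcal C=\mathcal C_0$ if and only if $R_K\ge C(\min\{\SNR_2,\INR\})$.
\end{theorem}
\begin{proof}
By \eqref{eq:fano} and random coding over blocks, $\mathcal C\subseteq\mathcal C_0$ for every $R_K$.

\emph{Sufficiency.} If $N\ge1$, the key covers the whole message of user~$2$, and a one-time pad suffices.

Let $N<1$. By Fano's inequality, every point of $\mathcal C_0$ is dominated, up to an arbitrarily small error, by $\frac1k(I(X_1^k;Y_1^k),I(X_2^k;Y_2^k))$ for some independent, finitely supported inputs that meet the power constraints. Use the construction of Theorem~\ref{thm:inner} over blocks of length $k$, with $X_u=X_1^k$, $X_q=X_2^k$ and no other layer. Per block, user~$1$ obtains $I(X_1^k;Y_1^k)$ and user~$2$ obtains at least
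\[
I(X_2^k;Y_2^k)-[I(X_2^k;X_2^k+Z_1^k)-kR_K]^+ .
\]
The bracket vanishes because $R_K\ge C(P)$.

\emph{Necessity.} If $N<1$, the pair $(C(S/(1+P)),C(P/N))$ lies in $\mathcal C_0$, by treating interference as noise. By Theorem~\ref{thm:corner}(ii), it lies in $\mathcal C$ only if $b=1$, that is, only if $R_K\ge C(P)$.

Let $N\ge1$. The pair with $R_2=C(P/N)$ and $R_1=\min\{C(S),C(S+P)-R_2\}$ lies in $\mathcal C_0$, since receiver~$1$ can decode both messages. Suppose it lies in $\mathcal C$. If $R_1=C(S)$, Theorem~\ref{thm:corner}(i) gives $R_K\ge R_2$. Otherwise, by \eqref{eq:fano} and $I(X_2;Y_2)\le I(X_2;Y_1|X_1)$,
\[
nC(S+P)\lesssim I(W_1;Y_1)+I(X_2;Y_1|X_1)\le nC(S+P)-I(X_1;Y_1|W_1).
\]
So $I(X_1;Y_1|W_1)=o(n)$. Also $\EP(Y_2)\to P+N$, and therefore
\[
\frac{I(X_1;X_1+Z_1|W_1)}{P+N}\stackrel{(a)}{\le}I(X_1;X_1+G_{P+N}|W_1)\stackrel{(b)}{\lesssim}I(X_1;X_1+Y_2|W_1)\stackrel{(c)}{\le}I(X_1;Y_1|W_1)=o(n).
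\]
Here (a) is concavity in the signal-to-noise ratio, (b) follows from \eqref{eq:tal} and Lemma~\ref{lem:cont}, and (c) holds because $N\ge1$. Finally,
\begin{align*}
I(W_2;Y_2)\le I(W_2;Y_1,X_1)&\le I(W_2;Y_1)+H(W_1|Y_1)+I(W_2;X_1|Y_1,W_1)\\
&\lesssim I(X_1;Y_1,W_2,X_2|W_1)=I(X_1;X_1+Z_1|W_1)=o(n).
\end{align*}
By \eqref{eq:fano}, $R_K\ge R_2=C(P/N)$.
\end{proof}

\section{Secure Generalized Degrees of Freedom Region (SGDOF)}\label{sec:gdof}
Let $\SNR_2=\SNR$, $\SNR_1=\SNR^\beta$, $\INR=\SNR^\alpha$ and $R_K=\frac\gamma2\log\SNR$, with $\alpha,\beta,\gamma\ge0$. The SGDOF region is the limit of $\mathcal C/(\hf\log\SNR)$ as $\SNR\to\infty$. The setting of \cite{source} is $\beta=1$.

\begin{corollary}\label{cor:gdof}
Put $\gamma'=\min\{\gamma,[\alpha-\beta]^+\}$. The SGDOF region consists of the nonnegative pairs with
\[
d_1\le\beta,\qquad d_2\le1,\qquad d_2\le\gamma'+\big[1-[\alpha-\beta]^+\big]^+,\qquad d_1+d_2\le\beta+[1-\alpha]^++\gamma' .
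\]
\end{corollary}
\begin{proof}
Divide \eqref{eq:outer} by $\hf\log\SNR$ and apply Theorems~\ref{thm:outer} and~\ref{thm:gap}.
\end{proof}

For $\gamma=0$ this is \cite[Lemma 1]{cj}. The key has no effect on the SGDOF region when $\alpha\le\beta$. The next result shows that key rate splitting alone does not always attain this region.

\begin{theorem}\label{thm:loss}
Let $1<N<B$ and $\omega=1-\log N/\log B$. Every pair in the region of \cite[Corollary 1]{source} satisfies
\[
R_2\le R_K+\omega\,(C(S)-R_1).
\]
\end{theorem}
\begin{proof}
In the notation of that corollary, put $b=1+h_{11}^2P_{1A}\in[1,B]$ and $q=h_{21}^2P_{2P}$. Its inequalities give $R_1\le\hf\log(B/b)$ and
\[
R_2-R_K\le C(q/N)-C(q/b)\le\hf[\log b-\log N]^+\le\frac\omega2\log b .
\]
The last step is convexity in $\log b$ on $[0,\log B]$. Eliminating $b$ gives the claim. The claim is linear in the rates, so it extends to the convex hull.
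\end{proof}

Take $\beta=1$, $1<\alpha<2$ and $\gamma\le\alpha-1$, so that $\omega\to2-\alpha$. At $d_1=\alpha-1$, Corollary~\ref{cor:gdof} gives $d_2=\gamma+2-\alpha$. Theorem~\ref{thm:loss} limits key rate splitting to $d_2\le\gamma+(2-\alpha)^2$. The rate gained by Theorem~\ref{thm:inner} at this point thus grows at least as $(\alpha-1)(2-\alpha)\cdot\hf\log\SNR$, to first order. A fixed key rate behaves as $\gamma=0$ in this computation.

\section{Numerical Results}
The values below are obtained from the closed-form expressions and are rounded.

For high interference, take $B=\SNR_2=2^{20}$, $\INR=2^{30}$ and $R_K=2$. The outer bound has the vertex $(5.00,7.00)$, and Theorem~\ref{thm:gap} achieves $(4.50,6.50)$. At $R_1=4.50$, Theorem~\ref{thm:loss} limits key rate splitting to $R_2\le4.75$.

For weak interference, take $\SNR_1=\SNR_2=10$, $\INR=0.8$ and $R_K=0.2$. By Theorem~\ref{thm:sum}(iii), the secrecy sum capacity is $2.86$. The bound of \cite[Theorem 3]{source} is $3.24$, and the sum capacity without secrecy is $3.09$.

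One example in \cite{source} has $\SNR_1=\SNR_2=100$ and $\INR=36$. By Theorem~\ref{thm:corner}(ii), user~$2$ can attain its point-to-point capacity $3.33$ exactly when $R_K\ge C(36/101)\approx0.22$. The best accompanying rate of user~$1$ is $0.76$ for $R_K=1$ and $0.92$ for $R_K=2$. Secrecy costs nothing exactly when $R_K\ge C(36)\approx2.60$.

\section{Conclusion}
The secrecy capacity region of the Gaussian Z-IC with a shared key was determined to within half a bit per user for all gains, powers and key rates. To this accuracy, the key acts only through $\kappa$, the part of it that can be spent on interference decodable above the signal of user~$1$. Aligned jamming closes the unbounded gap that key rate splitting leaves under high interference. Exact results were given for the sum capacity in two regimes, for one corner point in general and the other under weak/moderate interference, and for the key rate that removes the cost of secrecy. The rest of the boundary is left open, as is the exact sum capacity for $\SNR_2/(2+\SNR_2)<\INR<\SNR_2$ with $R_K<C(\INR)$.

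\end{document}
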